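# Statistical Inference under Performativity without Perturbation: A Fourth-Root Law for Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Under performativity, a deployed predictor changes the data used to retrain it, and uncertainty about the stable point depends on this unknown feedback. Existing confidence regions for repeated retraining rely on a known score or on perturbed deployments, together with a known contraction factor. We determine when the ordinary retraining log is enough. We construct confidence regions that use no perturbation, score model or contraction bound. For smooth problems with polynomially large batches, they are valid at every horizon, even if retraining is not a contraction. Under contraction with factor $1-1/\kappa$ and well-conditioned noise, they come arbitrarily close to the efficient region after order $\kappa(d^{1/4}+\log n)$ rounds, where $d$ is the dimension and $n$ is the batch size. We prove that this number is optimal. With substantially fewer than $\kappa d^{1/4}$ rounds, every valid method must often return an unbounded set, however large the batches are. For individual problems, the threshold is governed by the Schatten 4-norm of the feedback multiplier. Finally, one randomly perturbed deployment removes the term $d^{1/4}$.

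## 1 Introduction

A lender, a platform or a self-training language model learns from data that its earlier decisions helped to create. Performative prediction (Perdomo et al., 2020) describes this by a map from a parameter $\theta\in\mathbb R^d$ to a data distribution $\mathcal D(\theta)$. Repeated retraining aims at a *performative stable point*,

$$\theta_{\rm PS}=\arg\min_\theta\ \mathbb E_{Z\sim\mathcal D(\theta_{\rm PS})}[\ell(Z;\theta)].$$

Gao et al. (2026) develop inference for this point when batches are large and deployments are costly. They show that ignoring the propagation of errors between rounds causes undercoverage. When the distributional score is unknown, their correction uses $d$ additional perturbed deployments in every round and a correctly specified score model. To cover $\theta_{\rm PS}$, they add a bias bound that requires a known contraction factor. They leave direct inference for $\theta_{\rm PS}$ open.

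An analyst who cannot experiment has only the record of the retraining that took place. This leads to the question: *how many rounds of ordinary retraining are necessary and sufficient for valid and efficient inference on the stable point, when the feedback is unknown?*

The difficulty is that a trajectory can look stationary while one direction relaxes very slowly. The stable point may then be arbitrarily far away. Learning the Jacobian of the update would exclude this, but it takes at least $d$ deployments. We show that slow directions can be excluded after about $d^{1/4}$ rounds, and no sooner.

**Our contributions.**

1. **Direct and efficient inference from the retraining log.** We combine tapered batch means with a check on the low-frequency energy of the trajectory. The resulting region is valid without any contraction or mixing assumption, and the check also certifies that a stable point exists (Theorem 3.1). Under contraction, the region is nearly efficient after order $\kappa(d^{1/4}+\log n)$ rounds, without knowledge of $\kappa$ (Theorem 3.2). The perturbation design of Gao et al. uses order $d\kappa\log n$ deployments before its bias bound is negligible.

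2. **Matching lower bounds.** Both terms are necessary for every method that uses the log alone (Corollary 4.3). For every linear Gaussian contraction started at equilibrium, we also identify the threshold as the Schatten 4-norm of $(I-A)^{-1}$, where $A$ is the Jacobian (Theorem 4.1). This is sharp up to constants for symmetric positive semidefinite $A$, and up to a factor $(1+\log d)^{1/4}$ otherwise.

3. **The value of one perturbation.** Under contraction with an unknown factor, a single perturbed deployment reduces the requirement to order $\kappa\log n$ rounds (Theorem 5.1).

### 1.1 Related Work

**Inference under performativity.** Li et al. (2025) and Gao et al. (2026) prove central limit theorems at fixed rounds. Zhang et al. (2026) prove efficiency for the population iterates and treat several players. Cutler et al. (2024) identify the optimal covariance for $\theta_{\rm PS}$ as the number of updates tends to infinity on a fixed problem, and they raise the question of deployment cost. Their covariance is our benchmark. Farina and Perdomo (2026) study the number of actively chosen deployments needed to *find* a stable mixture, which is a different task from inference.

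**Inference from one trajectory.** Batch means and tapering are classical (Welch, 1967; Glynn and Iglehart, 1990; Ibragimov and Müller, 2010), and our summation identity is a weighted form of the one behind iterate averaging (Polyak and Juditsky, 1992). The guarantees for these methods presume a run that is long relative to the unknown dependence. Müller and Watson (2008) use low-frequency transforms to test the persistence of scalar series. Hsu et al. (2019) give empirical mixing bounds for finite reversible chains, from a path long enough to visit every state. Our check works on a path far shorter than the dimension.

**Impossibility results.** That near-unidentified models force unbounded confidence sets is due to Gleser and Hwang (1987) and Dufour (1997). We combine this principle with the second-moment method (Ingster and Suslina, 2003) to find how long such a model can imitate a well-behaved one.

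## 2 Background and Setup

### 2.1 Repeated Retraining

We follow the setting of Gao et al. (2026). Fix $\hat\theta_0=\theta_0$. In round $t=0,\dots,T-1$, the batch $Z_{t,1},\dots,Z_{t,n}$ is conditionally i.i.d. from $\mathcal D(\hat\theta_t)$. Each algorithm below has a population update $\Phi$ and a one-round covariance $\Sigma$. We write $\mathbb E_\theta$ for expectation under $\mathcal D(\theta)$.

**Repeated empirical risk minimization (RERM).** Here $\hat\theta_{t+1}$ minimizes $\sum_i\ell(Z_{t,i};\cdot)$. With $H=\mathbb E_\theta\nabla^2\ell(Z;\Phi(\theta))$,

$$\Phi(\theta)=\arg\min_{\theta'}\mathbb E_\theta\ell(Z;\theta'),\qquad \Sigma(\theta)=H^{-1}\operatorname{Cov}_\theta\{\nabla\ell(Z;\Phi(\theta))\}H^{-1}.$$

**Repeated empirical gradient descent (REGD).** Here $\hat\theta_{t+1}=\hat\theta_t-\frac\alpha n\sum_i\nabla\ell(Z_{t,i};\hat\theta_t)$, and

$$\Phi(\theta)=\theta-\alpha\,\mathbb E_\theta\nabla\ell(Z;\theta),\qquad \Sigma(\theta)=\alpha^2\operatorname{Cov}_\theta\{\nabla\ell(Z;\theta)\}.$$

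In both cases the stable points are the fixed points of $\Phi$. Let $\hat\Sigma_t$ be the plug-in estimator of $\Sigma(\hat\theta_t)$ from batch $t$. The *log* consists of all batches and iterates. A procedure is *passive* if it is a possibly randomized function of the log.

### 2.2 Assumptions and Notation

Fix $\delta,\epsilon\in(0,1/4]$ and a matrix $\Psi\in\mathbb R^{q\times d}$ of rank $q$. The target is $\Psi\theta_{\rm PS}$. Constants may depend on $(q,\delta,\epsilon)$ and on nothing else.

**Assumption 2.1.** For some $L\ge2$ and all $z,\theta,\theta'$, the following hold.

(a) (Loss) $L^{-1}I\preceq\nabla^2\ell(z;\theta)\preceq LI$, the map $\nabla^2\ell(z;\cdot)$ is $L$-Lipschitz, and $0<\alpha\le L$.

(b) (Moments) $\mathbb E_\theta\|\nabla\ell(Z;\theta')-\mathbb E_\theta\nabla\ell(Z;\theta')\|^4\le L^4$.

(c) (Smooth feedback) $\|\nabla\Phi(\theta)\|\le L$ and $\Sigma(\theta)\succeq L^{-1}I$. Both $\nabla\Phi$ and $\Sigma$ are $L$-Lipschitz.

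The assumption allows $\Phi$ to be expansive and to have many fixed points or none. The number $L$ may grow with $d$, and our procedures do not use it. The upper bounds hold for large batches:

$$n\ge C_0(LdT)^{c_0},\tag{1}$$

where $c_0$ is universal and $C_0$ is a constant.

**The efficient region.** Let $\mathcal B$ be the closed unit ball of $\mathbb R^q$. Define

$$V(\theta)=(I-\nabla\Phi(\theta))^{-1}\Sigma(\theta)(I-\nabla\Phi(\theta))^{-\top},\qquad
\mathcal O(\theta)=\Big\{\frac{\chi^2_{q,1-\delta}}{nT}\Psi V(\theta)\Psi^\top\Big\}^{1/2}\mathcal B .$$

Under the conditions of Cutler et al. (2024), $V(\theta_{\rm PS})$ is the local asymptotic minimax covariance. Thus $\mathcal O(\theta_{\rm PS})$ is the shape of the efficient Wald region based on all $nT$ observations.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_4=\|M^\top M\|_F^{1/2}$ for the Schatten 4-norm. A quantity is $O_*(u)$ if it is bounded by $C(LdT)^cu$ with $c$ universal. Under (1), each term $O_*(n^{-1/40})$ below is smaller than any prescribed constant.

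## 3 Statistical Inference without Perturbation

Section 3.1 defines the procedure, Section 3.2 gives its coverage, and Section 3.3 gives the number of rounds after which it is efficient.

### 3.1 Batch Means and the Energy Check

The procedure uses integers $K\ge2$ and $m_0$, a threshold $\eta>0$, and a smooth taper $\varphi\ge0$ with compact support in $(0,1)$. They depend only on $(q,\delta,\epsilon)$ and are chosen in Appendix A.1.1.

Let $m=\lfloor T/(K+1)\rfloor$ and $t_0=T-Km$. Block $k\in\{1,\dots,K\}$ starts at round $s_k=t_0+(k-1)m$. For $t\in\mathbb Z$, put

$$f_0(t)=m^{-1/2}\varphi(t/m),\qquad f_{j+1}(t)=m\{f_j(t)-f_j(t-1)\},\qquad \nu_j^2=\sum_tf_j(t)^2 .$$

The block means are $\bar\theta_k=\sum_tf_0(t)\hat\theta_{s_k+t}/\sum_tf_0(t)$. Let $\bar\theta$ be their average and let $\hat\Omega$ be the sample covariance of $\Psi\bar\theta_1,\dots,\Psi\bar\theta_K$. The candidate region is

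$$\mathcal E=\Psi\bar\theta+\big\{(1+\epsilon)\chi^2_{q,1-\delta}\,\hat\Omega/K\big\}^{1/2}\mathcal B .$$

To decide whether to report it, compute the $4K$ *energies*

$$\hat E_{k,j}=\frac{n}{m^2\nu_j^2}\Big\|\hat\Sigma_{t_0}^{-1/2}\sum_tf_j(t)\hat\theta_{s_k+t}\Big\|^2,\qquad 1\le k\le K,\quad 1\le j\le4 .$$

The procedure *accepts* if $m\ge\max(m_0,d^{1/4})$, the matrix $\hat\Sigma_{t_0}$ is invertible, and

$$\max_{t_0\le t\le T}\|\hat\theta_t-\hat\theta_{t_0}\|\le n^{-3/8},\qquad \max_{k,j}\hat E_{k,j}-\min_{k,j}\hat E_{k,j}\le\eta .\tag{2}$$

It returns $\hat{\mathcal R}=\mathcal E$ if it accepts, and $\hat{\mathcal R}=\mathbb R^q$ otherwise.

The fourth root arises as follows. Without feedback, each energy has mean about $d/m^2$ and fluctuations of order $\sqrt d/m^2$. A direction that behaves like a random walk adds fluctuations of order one. These become visible once $m\gg d^{1/4}$, even though the energies themselves may still be large.

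### 3.2 Confidence Regions for the Performative Stable Point

**Theorem 3.1 (Validity).** Suppose Assumption 2.1 and (1) hold, and let $\theta_0$ be arbitrary. With probability at least $1-\delta$, either the procedure does not accept, or there is exactly one stable point $\theta^\circ$ within distance $n^{-1/4}$ of $\hat\theta_{t_0}$ and $\Psi\theta^\circ\in\hat{\mathcal R}$.

In particular, whenever the problem has a unique stable point,

$$\mathbb P(\Psi\theta_{\rm PS}\in\hat{\mathcal R})\ge1-\delta .$$

The proof uses two comparisons. Agreement of the energies across blocks rules out slow directions. Agreement across the orders $j$ rules out a transient left by the initial condition. The check and the region can share data because of a dichotomy: either acceptance has probability at most $\delta$, or the dynamics are regular enough for $\mathcal E$ to be valid.

### 3.3 Efficiency

Write $\Sigma_*=\Sigma(\theta_{\rm PS})$. Define the *feedback multiplier* and a measure of noise conditioning by

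$$R=\Sigma_*^{-1/2}\{I-\nabla\Phi(\theta_{\rm PS})\}^{-1}\Sigma_*^{1/2},\qquad \lambda=(\|\Sigma_*\|\,\|\Sigma_*^{-1}\|)^{1/2}.$$

**Theorem 3.2 (Efficiency).** Suppose Assumption 2.1 and (1) hold, $\Phi$ is $(1-1/\kappa)$-Lipschitz, and $\|\theta_0-\theta_{\rm PS}\|\le L$. There is a constant $C_1$ such that, if

$$T\ge C_1\big(\lambda\|R\|_4+\kappa\log n\big),$$

then

$$\mathbb P\big\{\hat{\mathcal R}\subseteq\Psi\bar\theta+(1+\epsilon)^2\mathcal O(\theta_{\rm PS})\big\}\ge1-\epsilon .\tag{3}$$

If $\|\Sigma_*^{-1/2}(\theta_0-\theta_{\rm PS})\|\le n^{-1/2}$, the term $\kappa\log n$ can be omitted.

Since $\|R\|_4\le\lambda\kappa d^{1/4}$, it suffices that $T\ge C_1\lambda^2\kappa(d^{1/4}+\log n)$. Efficient inference is therefore possible while the deployed parameters still span only a small subspace of $\mathbb R^d$.

## 4 Lower Bounds for Passive Inference

We use *Gaussian location problems*, in which $\ell(z;\theta)=\frac12\|z-\theta\|^2$ and $\mathcal D(\theta)=\mathcal N(\Phi(\theta),I)$. Here $\Sigma=I$, and RERM coincides with REGD at $\alpha=1$. The convergence condition of Perdomo et al. (2020) says exactly that $\Phi$ is a strict contraction. All problems in this section satisfy Assumption 2.1 with $L=6\sqrt d$.

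The target is $\psi^\top\theta_{\rm PS}$ for a fixed unit vector $\psi$. A passive confidence set $\mathcal I\subseteq\mathbb R$ is *honest* over a class if its coverage is at least $1-\delta$ on every problem in the class.

### 4.1 The Cost of a Hidden Direction

**Theorem 4.1.** Let $\theta_0=0$ and $\Phi(\theta)=A\theta$ with $\|A\|<1$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $R=(I-A)^{-1}$. Consider either of the following cases.

(a) $A$ is symmetric positive semidefinite, $\mathcal I$ is honest over affine strict contractions, and $r=\|R\|_4$.

(b) $\mathcal I$ is honest over affine maps whose linear part has spectral radius below $1$ and norm at most $6$, and $r=\max_i i^{1/4}\sigma_i$.

Then, for a universal constant $C$, all $n,T$ and every $u\in\mathbb R$,

$$\mathbb P(u\in\mathcal I)\ge1-\delta-C(T/r)^{1/4}.$$

The same lower bound holds for the probability that $\mathcal I$ is unbounded.

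When $T\ll r$, an honest method thus rejects a false value essentially no more often than a $\delta$-coin would. Larger batches do not help.

For these problems, Theorem 3.2 gives efficiency once $T\ge C_1\|R\|_4$, which matches (a). In case (b), summing $\sigma_i^4\le r^4/i$ gives $r\ge\|R\|_4/(1+\log d)^{1/4}$.

### 4.2 The Optimal Number of Rounds

Let $\mathcal G$ be the class of Gaussian location problems in which $\Phi$ is a strict contraction with a 1-Lipschitz Jacobian.

**Proposition 4.2.** Let $\mathcal I$ be honest over $\mathcal G$. Let $\kappa\ge2$, $\Phi(\theta)=(1-1/\kappa)\theta$, $\theta_0=\psi$ and $T\le\kappa\log(n)/16$. Then

$$\mathbb P(\operatorname{diam}\mathcal I\ge n^{-1/4}/64)\ge1-2\delta-2Tn^{-3/8}.$$

**Corollary 4.3 (Fourth-root law).** There is a universal $c>0$ with the following property. Let $\kappa\ge2$, $n\ge(12T)^3$ and

$$T\le c\,\kappa(d^{1/4}+\log n).$$

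For every passive $\mathcal I$ that is honest over $\mathcal G$, there is a problem in $\mathcal G$ with contraction factor $1-1/\kappa$ and $\|\theta_0-\theta_{\rm PS}\|\le1$ on which $\operatorname{diam}\mathcal I\ge n^{-1/4}/64$ with probability at least $1/3$.

The efficient length on that problem has order $\kappa/\sqrt{nT}$. Together with Section 3, this shows that the optimal number of rounds for passive inference, in regime (1) and with bounded $\lambda$, is

$$T\asymp\kappa\,(d^{1/4}+\log n).$$

## 5 Statistical Inference with One Perturbation

Suppose now that $\Phi$ is known to be a strict contraction, with an unknown factor. Suppose also that a number $\bar\lambda\le L$ is known with $\|\Sigma(\theta)\|\,\|\Sigma(\theta)^{-1}\|\le\bar\lambda^2$ for all $\theta$.

Put $p=\lfloor\eta m/\bar\lambda\rfloor$ and $t_1=t_0-4p$. Let $\vartheta$ be the iterate computed for round $t_1$. In its place, deploy

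$$\hat\theta_{t_1}=\vartheta+n^{-2/5}g,\qquad g\sim\mathcal N(0,I),$$

and then retrain as usual. Accept if $m\ge m_0$, $p\ge1$,

$$\max_{t_1\le t\le T}\|\hat\theta_t-\vartheta\|\le n^{-3/8},\qquad\text{and}\qquad\|\hat\theta_{t_1+p}-\vartheta\|\le n^{-9/20}.$$

Return $\mathcal E$ upon acceptance and $\mathbb R^q$ otherwise.

**Theorem 5.1.** Under these conditions, Assumption 2.1 and (1), the region covers $\Psi\theta_{\rm PS}$ with probability at least $1-\delta$. If $\Phi$ is $(1-1/\kappa)$-Lipschitz, $\|\theta_0-\theta_{\rm PS}\|\le L$ and $T\ge C_1\bar\lambda\kappa\log n$, it also satisfies (3).

A random perturbation excites all directions at once. If the trajectory returns, none of them is slow.

## 6 Conclusion

The retraining log supports direct and efficient inference for the performative stable point after order $\kappa(d^{1/4}+\log n)$ rounds. The fourth-root term is the cost of excluding a slow direction without experimenting, and one perturbation removes it.

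The results are theoretical. The constants and the exponent in (1) are conservative, and we have not calibrated the check numerically. The constants also depend on the target dimension $q$. Whether the factor $(1+\log d)^{1/4}$ can be removed for general Jacobians remains open.

## A Theoretical Details

### A.1 Details of Section 3

#### A.1.1 Cited Results and Choice of Constants

We use two published inequalities.

**Anti-concentration** (Carbery and Wright, 2001, Theorem 8). If $Q\ne0$ is a polynomial of degree at most two in a standard Gaussian vector, then $\mathbb P\{|Q|\le u(\mathbb EQ^2)^{1/2}\}\le C\sqrt u$ for all $u>0$, with $C$ universal.

**Wasserstein central limit theorem** (Bonis, 2020, Theorem 1). If $X_i\in\mathbb R^d$ are i.i.d. with mean zero and identity covariance, the $W_2$ distance from the law of $n^{-1/2}\sum_{i\le n}X_i$ to $\mathcal N(0,I)$ is at most $14d^{1/4}(\mathbb E\|X_1\|^4/n)^{1/2}$.

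For $z=(z_1,\dots,z_K)\in(\mathbb R^q)^K$ with mean $\bar z$ and sample covariance $S_z$, define the open sets

$$\mathcal U_1=\{S_z\succ0,\ K\bar z^\top S_z^{-1}\bar z<(1+\epsilon)\chi^2_{q,1-\delta}\},\qquad \mathcal U_2=\{S_z\prec(1+\epsilon)I\}.$$

For standard Gaussian $z$, we have $K\|\bar z\|^2\sim\chi^2_q$, and $S_z\to I$ in probability as $K\to\infty$. Fix $K>2/\epsilon$ so large that the two sets have probabilities strictly above $1-\delta$ and $1-\epsilon/2$.

Let $\mathcal U_i^a$ consist of those $z$ for which $z+e\in\mathcal U_i$ whenever $\max_k\|e_k\|\le a$. By openness, some $a>0$ satisfies

$$\mathbb P(z\in\mathcal U_1^a)\ge1-\delta+a,\qquad \mathbb P(z\in\mathcal U_2^a)\ge1-\epsilon/2+a.\tag{4}$$

Choose $\varphi$ so close to the indicator of $(0,1)$ that $\frac K{K+1}(\int\varphi)^2/\int\varphi^2>1/(1+\epsilon)$. Put $m_*=(\sum_tf_0(t))^2/\nu_0^2$. As $m\to\infty$, we have $\nu_j\to\|\varphi^{(j)}\|_{L^2}>0$ and $m_*/m\to(\int\varphi)^2/\int\varphi^2$. So we can fix $m_0$ such that, for $m\ge m_0$ and $0\le j\le7$,

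$$\operatorname{supp}f_j\subseteq\{1,\dots,m-1\},\qquad C^{-1}\le\nu_j\le C,\qquad Km_*\ge T/(1+\epsilon).$$

Note that $\sum_tf_j(t)=0$ for $j\ge1$. We assume $m\ge m_0$ below, since otherwise the procedures never accept.

The generic constant $C$ does not depend on $\eta$. We take $\eta\le1/8$ sufficiently small, and then take $C_1$ and $C_0$ sufficiently large.

#### A.1.2 Preparation Lemmas

**Lemma A.1.** Given $\hat\theta_t=\theta$, each of the following is $O_*(n^{-1/2})$, uniformly in $\theta$:

$$\mathbb E\|\hat\theta_{t+1}-\Phi(\theta)\|,\qquad \mathbb E\|\hat\Sigma_t-\Sigma(\theta)\|,\qquad W_1\big(\sqrt n\{\hat\theta_{t+1}-\Phi(\theta)\},\,\mathcal N(0,\Sigma(\theta))\big).$$

*Proof.* For REGD, the error is an average of centered i.i.d. vectors. The claims follow from Assumption 2.1(b) and from the theorem of Bonis, applied after whitening.

For RERM, let $\bar g$ and $\hat H$ be the empirical gradient and Hessian at $\Phi(\theta)$, and put $e=\hat\theta_{t+1}-\Phi(\theta)$. Then $\mathbb E\bar g=0$ and $\mathbb E\|\bar g\|^2+\mathbb E\|\hat H-H\|^2=O_*(1/n)$. Strong convexity gives $\|e\|\le L\|\bar g\|$, which proves the first claim.

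The first-order condition and the Lipschitz Hessian give

$$\|He+\bar g\|\le(\|\hat H-H\|+L\|e\|)\|e\|.$$

Hence $\mathbb E\|e+H^{-1}\bar g\|=O_*(1/n)$. The theorem of Bonis, applied to $H^{-1}\bar g$, gives the third claim.

Finally, moving the evaluation point from $\Phi(\theta)$ to $\hat\theta_{t+1}$ changes each gradient and Hessian by at most $L\|e\|$. By the fourth-moment bound, the empirical Hessian and gradient covariance in $\hat\Sigma_t$ therefore have expected error $O_*(n^{-1/2})$. All inverse Hessians have norm at most $L$, so the second claim follows. ∎

Fix a round $t_1\le t_0$ and a deterministic point $\vartheta$, and let $\hat\theta_{t_1}$ have any law. Write $\Sigma=\Sigma(\vartheta)$ and

$$x_t=\sqrt n\,\Sigma^{-1/2}(\hat\theta_t-\vartheta),\quad A=\Sigma^{-1/2}\nabla\Phi(\vartheta)\Sigma^{1/2},\quad b=\sqrt n\,\Sigma^{-1/2}(\Phi(\vartheta)-\vartheta),\quad B=I-A.$$

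We compare $x_t$ with the Gaussian autoregression

$$y_{t_1}=x_{t_1},\qquad y_{t+1}=Ay_t+b+\xi_t,\tag{5}$$

where the $\xi_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $y_{t_1}$. Put

$$Y_{k,j}=\frac1m\sum_tf_j(t)y_{s_k+t},\qquad \Xi_{k,j}=\sum_tf_j(t)\xi_{s_k+t},\qquad E_{k,j}=\|Y_{k,j}\|^2/\nu_j^2 .$$

Multiply $By_t-b=\xi_t-(y_{t+1}-y_t)$ by the weights $f_j$ and sum by parts. This gives

$$mBY_{k,j}-b\sum_tf_j(t)=\Xi_{k,j}+Y_{k,j+1}.\tag{6}$$

Let $\mathcal L$ be the event that $\|\hat\theta_t-\vartheta\|\le n^{-3/8}$ for all $t_1\le t\le T$.

**Lemma A.2.** The log and the process (5) can be coupled so that, outside an event of probability $O_*(n^{-1/8})$, the following hold.

(a) For each $t\in[t_1,T]$, if $\|\hat\theta_s-\vartheta\|\le n^{-3/8}$ for all $t_1\le s<t$, then $\|x_t-y_t\|\le n^{-1/4}$.

(b) On $\mathcal L$, the matrix $\hat\Sigma_{t_0}$ is invertible and $\max_{k,j}|\hat E_{k,j}-E_{k,j}|=O_*(n^{-1/8})$.

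*Proof.* We construct $y$ one step at a time. Suppose $\|\hat\theta_t-\vartheta\|\le n^{-3/8}$ and $\|x_t-y_t\|\le n^{-1/4}$. By Lemma A.1, we can couple $x_{t+1}$, at expected distance $O_*(n^{-1/2})$, with a vector

$$x'\sim\mathcal N\big(\sqrt n\,\Sigma^{-1/2}(\Phi(\hat\theta_t)-\vartheta),\ \Sigma^{-1/2}\Sigma(\hat\theta_t)\Sigma^{-1/2}\big).$$

The coupling can be chosen measurably in $\hat\theta_t$ (Villani, 2009, Corollary 5.22).

By Assumption 2.1(c), the mean of $x'$ is $Ay_t+b+O_*(n^{-1/4})$ and its covariance is $I+O_*(n^{-3/8})$. By Pinsker's inequality, its law is within total variation $O_*(n^{-1/4})$ of $\mathcal N(Ay_t+b,I)$. Draw $y_{t+1}$ from this last law, maximally coupled with $x'$. Then $\|x_{t+1}-y_{t+1}\|\le n^{-1/4}$ except with probability $O_*(n^{-1/4})$.

If the supposition fails, draw $\xi_t$ independently. In both cases $\xi_t$ is standard Gaussian given the joint past, so (5) holds. A union bound proves (a). No power of $A$ appears, so the argument also covers unstable $A$.

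For (b), Lemma A.1 gives $\|\hat\Sigma_{t_0}-\Sigma(\hat\theta_{t_0})\|\le n^{-3/8}$ except with probability $O_*(n^{-1/8})$. On $\mathcal L$ we then have $\|\hat\Sigma_{t_0}-\Sigma\|=O_*(n^{-3/8})$ and $\|x_t\|=O_*(n^{1/8})$. The energies are quadratic forms, so their error is $O_*(n^{1/4-3/8}+n^{1/8-1/4})$. ∎

**Lemma A.3.** Suppose $B$ is invertible, $\|B^{-1}\|=O_*(1)$, $\|\Phi(\vartheta)-\vartheta\|\le3n^{-3/8}$, and

$$\max_k\|\mathbb E\,Y_{k,1}Y_{k,1}^\top\|\le\nu_0^2a^3/(8Kq).\tag{7}$$

Then there is exactly one stable point $\theta^\circ$ within distance $n^{-1/4}$ of $\vartheta$, and

$$\mathbb P(\mathcal L,\ \Psi\theta^\circ\notin\mathcal E)\le\delta,\qquad \mathbb P\{\mathcal L,\ \mathcal E\not\subseteq\Psi\bar\theta+(1+\epsilon)^2\mathcal O(\theta^\circ)\}\le\epsilon/2 .$$

*Proof.* **Step 1: the stable point.** The map

$$\Gamma(\theta)=\theta+(I-\nabla\Phi(\vartheta))^{-1}(\Phi(\theta)-\theta)$$

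has the same fixed points as $\Phi$. It satisfies $\|\nabla\Gamma(\theta)\|=O_*(\|\theta-\vartheta\|)$ and $\|\Gamma(\vartheta)-\vartheta\|=O_*(n^{-3/8})$. It is therefore a $\frac12$-contraction of the closed ball of radius $n^{-1/4}$ about $\vartheta$ into itself.

Its unique fixed point $\theta^\circ$ in this ball satisfies

$$\|\theta^\circ-\vartheta\|=O_*(n^{-3/8}),\qquad \|\theta^\circ-\Gamma(\vartheta)\|=O_*(n^{-3/4}).$$

It follows that $\|V(\vartheta)-V(\theta^\circ)\|=O_*(n^{-3/8})$. Since $\|V(\theta^\circ)^{-1}\|=O_*(1)$, we get $V(\vartheta)\preceq(1+\epsilon)V(\theta^\circ)$.

**Step 2: the block means.** In the $x$-coordinates, $\Gamma(\vartheta)$ is the point $B^{-1}b$. Let $W=\Psi\Sigma^{1/2}B^{-1}$, so that $WW^\top=\Psi V(\vartheta)\Psi^\top$. On $\mathcal L$ and outside the exceptional event of Lemma A.2, identity (6) with $j=0$ gives

$$\sqrt{nm_*}\,\Psi(\bar\theta_k-\theta^\circ)=W\{\Xi_{k,0}/\nu_0+Y_{k,1}/\nu_0+O_*(n^{-1/4})\}.$$

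The matrix $O=(WW^\top)^{-1/2}W$ has $q$ orthonormal rows. So the vectors $z_k=O\Xi_{k,0}/\nu_0$ are i.i.d. standard Gaussian. By (7) and Markov's inequality, $\max_k\|OY_{k,1}\|/\nu_0\le a/2$ except with probability $a/2$.

Hence, on $\mathcal L$ and outside an event of probability at most $a$,

$$\sqrt{nm_*}\,(WW^\top)^{-1/2}\Psi(\bar\theta_k-\theta^\circ)=z_k+e_k,\qquad \max_k\|e_k\|\le a.$$

If $z\in\mathcal U_1^a$, then $\Psi\theta^\circ\in\mathcal E$. If $z\in\mathcal U_2^a$, then

$$\frac{(1+\epsilon)\hat\Omega}K\preceq\frac{(1+\epsilon)^2WW^\top}{nKm_*}\preceq\frac{(1+\epsilon)^4\,\Psi V(\theta^\circ)\Psi^\top}{nT}.$$

Both claims now follow from (4). ∎

#### A.1.3 Analysis of the Energy Check

In this subsection $y_{t_1}$ is deterministic. Stack the innovations into one standard Gaussian vector $\xi$, and write

$$Y_{k,j}=\mu_{k,j}+M_{k,j}\xi,\qquad \Xi_{k,j}=F_{k,j}\xi .$$

We drop $k$ when it is fixed. Then $F_iF_j^\top=\langle f_i,f_j\rangle I$. For $j\ge1$, identity (6) becomes

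$$mBM_j=F_j+M_{j+1},\qquad mB\mu_j=\mu_{j+1}.\tag{8}$$

When $B$ is invertible, put $N=(mB)^{-1}$. The next lemma shows that noise contributes almost the same amount to the mean of every energy.

**Lemma A.4.** Let $1\le j\le4$ and $m\ge d^{1/4}$. If $\|N\|_4$, $\|M_{j+1}\|_4$ and $\|M_{j+2}\|_4$ are at most $h\le1$, then

$$\big|\nu_j^{-2}\|M_j\|_F^2-\|N\|_F^2\big|\le Ch^3 .$$

*Proof.* By (8), $M_j=NF_j+NM_{j+1}$ and $NM_{j+1}=N^2F_{j+1}+N^2M_{j+2}$. Therefore

$$\|M_j\|_F^2=\nu_j^2\|N\|_F^2+2\langle f_j,f_{j+1}\rangle\operatorname{tr}(N^\top N^2)+2\operatorname{tr}(F_j^\top N^\top N^2M_{j+2})+\|NM_{j+1}\|_F^2 .$$

By Hölder's inequality for Schatten norms, the last two terms are at most $Ch^4$ in absolute value. The same inequality gives $|\operatorname{tr}(N^\top N^2)|\le\|I\|_4h^3=d^{1/4}h^3$. Finally,

$$\langle f_j,f_{j+1}\rangle=\frac m2\sum_t\{f_j(t)-f_j(t-1)\}^2=\frac{\nu_{j+1}^2}{2m},$$

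and $m\ge d^{1/4}$ completes the proof. ∎

**Proposition A.5 (Energy certificate).** Let $t_1=t_0$ and $m\ge d^{1/4}$, and let $A$, $b$ and $y_{t_0}$ be arbitrary. Suppose

$$\mathbb P\big(\max_{k,j}E_{k,j}-\min_{k,j}E_{k,j}\le2\eta\big)\ge\delta/2,$$

where $j$ ranges over $1,\dots,4$. Then $B$ is invertible, $\|N\|_4^2\le C\eta$, and $\max_k\|\mathbb E\,Y_{k,1}Y_{k,1}^\top\|\le C\eta$.

*Proof.* **Step 1: differences of energies.** Let $D_{k,j}=M_{k,j}^\top M_{k,j}/\nu_j^2$. Each difference $Q=E_{k,j}-E_{k',j'}$ is quadratic in $\xi$ and satisfies $\mathbb P(|Q|\le2\eta)\ge\delta/2$. Anti-concentration gives $\mathbb EQ^2\le C\eta^2$.

The linear and quadratic parts of $Q$ are uncorrelated, so $\operatorname{Var}Q\ge2\|D_{k,j}-D_{k',j'}\|_F^2$. Hence

$$|\mathbb EE_{k,j}-\mathbb EE_{k',j'}|\le C\eta,\qquad \|D_{k,j}-D_{k',j'}\|_F\le C\eta .\tag{9}$$

**Step 2: causality.** Partition the coordinates of $\xi$ by block. The vector $Y_{1,1}$ depends only on the innovations of block 1. Thus $D_{1,1}$ vanishes outside its first diagonal block.

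By time homogeneity, the coefficients of $Y_{2,1}$ on the innovations of block 2 equal those of $Y_{1,1}$ on the innovations of block 1. So the second diagonal block of $D_{2,1}-D_{1,1}$ equals the first diagonal block of $D_{1,1}$. By (9), $\|D_{1,1}\|_F\le C\eta$. Using (9) again,

$$\|M_{k,j}\|_4^2=\nu_j^2\|D_{k,j}\|_F\le C\eta\qquad(k\le K,\ 1\le j\le4).\tag{10}$$

**Step 3: the multiplier.** Fix $k$. Multiply the first identity in (8), with $j=1$, on the right by $F_1^\top/\nu_1^2$:

$$mB\,M_1F_1^\top/\nu_1^2=I+M_2F_1^\top/\nu_1^2 .$$

By (10), the right side is within $1/2$ of $I$ in spectral norm. Hence $B$ is invertible, and $\|N\|_4\le2\|M_1\|_4/\nu_1\le C\sqrt\eta$.

**Step 4: the initial condition.** Lemma A.4 now applies with $j=1,2$ and $h=C\sqrt\eta$. It gives

$$\mathbb EE_{k,j}=\|\mu_j\|^2/\nu_j^2+\|N\|_F^2+O(\eta^{3/2}).$$

Subtract the two identities and use (9). Since $\mu_1=N\mu_2$,

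$$\|\mu_2\|^2/\nu_2^2\le\|N\|^2\|\mu_2\|^2/\nu_1^2+C\eta .$$

For small $\eta$, this forces $\|\mu_2\|^2\le C\eta$, and hence $\|\mu_1\|^2\le C\eta$. Finally, $\|\mathbb E\,Y_{k,1}Y_{k,1}^\top\|\le\|\mu_1\|^2+\|M_1\|^2\le C\eta$. ∎

#### A.1.4 Proof of Theorem 3.1

Condition on the history that determines $\hat\theta_{t_0}$. Take $t_1=t_0$ and $\vartheta=\hat\theta_{t_0}$. If the conditional probability of acceptance is at most $\delta$, there is nothing to prove.

Otherwise $m\ge d^{1/4}$, and we verify the hypotheses of Lemma A.3. Acceptance implies $\mathcal L$. By Lemma A.2(b), the range of the $E_{k,j}$ is at most $2\eta$ with probability at least $\delta/2$. Proposition A.5 then gives $\|B^{-1}\|\le m$ and, for small $\eta$, condition (7).

By Lemma A.1, the event $\|\hat\theta_{t_0+1}-\Phi(\vartheta)\|>n^{-3/8}$ has probability less than $\delta$. Its complement therefore meets $\mathcal L$, which shows that $\|\Phi(\vartheta)-\vartheta\|\le2n^{-3/8}$.

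Lemma A.3 now provides $\theta^\circ$ and bounds the conditional probability of accepting and missing $\Psi\theta^\circ$ by $\delta$. Averaging over the history proves the theorem. ∎

#### A.1.5 Proof of Theorem 3.2

**Step 1: localization.** Contraction and Lemma A.1 give

$$\mathbb E\|\hat\theta_t-\theta_{\rm PS}\|\le Le^{-t/\kappa}+O_*(n^{-1/2}),\qquad t\le T.\tag{11}$$

Take $\vartheta=\theta_{\rm PS}$. Then $b=0$, $B^{-1}=R$ and $\|A^t\|\le\lambda e^{-t/\kappa}$, where $\lambda=O_*(1)$.

Take $t_1=\lfloor t_0/2\rfloor$. Both $t_1$ and $t_0-t_1$ are at least $\kappa\log n$. By (11), $\|x_{t_1}\|\le n^{1/20}$ except with probability $O_*(n^{-1/20})$. Condition on such a value of $x_{t_1}$. Then

$$\|\mathbb Ey_t\|\le\lambda\quad(t\ge t_0),\qquad \mathbb E\max_{t_1\le t\le T}\|y_t\|=O_*(n^{1/20}).\tag{12}$$

Under the additional hypothesis on $\theta_0$, take $t_1=0$ instead. Then $\|x_0\|\le1$, and (12) holds without the requirement involving $\kappa\log n$.

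By (12), $\max_t\|y_t\|\le n^{1/10}$ except with probability $O_*(n^{-1/20})$. Outside this event and that of Lemma A.2, induction on $t$ with Lemma A.2(a) gives

$$\|\hat\theta_t-\theta_{\rm PS}\|=O_*(n^{-2/5})\le n^{-3/8}/2,\qquad t_1\le t\le T.$$

So $\mathcal L$ and the first condition in (2) hold.

**Step 2: the energies.** Since $\|B\|\le2\lambda$, we have $\lambda\|R\|_4\ge d^{1/4}/2$. Hence $m\ge\max(m_0,d^{1/4})$ for large $C_1$. Put $h=\lambda\|N\|_4=\lambda\|R\|_4/m\le C/C_1$.

We have $\operatorname{Cov}(y_t)\preceq\lambda^2TI$, $\sum_t|f_j(t)|\le C\sqrt m$ and $T\le Cm$. Together with (12), these give $\|M_{k,j}\|+\|\mu_{k,j}\|\le C\lambda$ for $1\le j\le7$. Substituting into (8),

$$\|M_{k,j}\|_4+\|\mu_{k,j}\|\le Ch,\qquad 1\le j\le6 .$$

For $j\le4$, Lemma A.4 gives $|\mathbb EE_{k,j}-\|N\|_F^2|\le Ch^2$. Also,

$$\operatorname{Var}E_{k,j}=\nu_j^{-4}\big(2\|M_{k,j}\|_4^4+4\|M_{k,j}^\top\mu_{k,j}\|^2\big)\le Ch^4 .$$

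The range of the $E_{k,j}$ therefore has expectation at most $Ch^2$. For large $C_1$, it is at most $\eta/2$ with probability at least $1-\epsilon/16$. By Step 1 and Lemma A.2(b), the procedure accepts with probability at least $1-\epsilon/8$.

**Step 3: the size of the region.** By Markov's inequality, the histories at round $t_0$ with conditional acceptance probability at most $\delta$ have total probability at most $\epsilon/4$. For every other history, the proof of Theorem 3.1 shows that Lemma A.3 applies, and $\theta^\circ=\theta_{\rm PS}$ by uniqueness. The inclusion in (3) thus fails with probability at most $\epsilon/8+\epsilon/4+\epsilon/2\le\epsilon$. ∎

### A.2 Details of Section 4

#### A.2.1 Preparation Lemmas

Let $P_A$ be the law of the log when $\Phi(\theta)=A\theta$ and $\theta_0=0$. Then $x_t=\sqrt n\,\hat\theta_t$ satisfies $x_0=0$ and $x_{t+1}=Ax_t+\xi_t$. The residuals within the batches are independent of this path, and their law does not depend on $A$. Distances between laws of the log can therefore be computed on the path.

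**Lemma A.6.** Suppose $A'v=v$ for some $v\ne0$. In case (a) of Theorem 4.1, assume $\|A'\|\le1$. In case (b), assume that $A'$ has spectral radius $1$ and $\|A'\|\le6$. Then $P_{A'}(u\in\mathcal I)\ge1-\delta$ for every $u$.

*Proof.* Choose orthogonal matrices $O_i\to I$ with $\psi^\top O_iv\ne0$, and put $\theta^{(i)}=uO_iv/(\psi^\top O_iv)$. Choose $\tau_i\in(0,1)$ with $\tau_i\to0$ and $\tau_i\theta^{(i)}\to0$. The map

$$\Phi_i(\theta)=(1-\tau_i)O_iA'O_i^\top\theta+\tau_i\theta^{(i)}$$

belongs to the class over which $\mathcal I$ is honest. Its stable point is $\theta^{(i)}$, and $\psi^\top\theta^{(i)}=u$. So $u$ is covered with probability at least $1-\delta$ under $\Phi_i$. The densities of the log converge pointwise to that of $P_{A'}$, and Scheffé's lemma completes the proof. ∎

**Lemma A.7.** Let $v$ be random, let $v'$ be an independent copy, and let $A_v=A+U_vW_v^\top$. For every $\Lambda>0$,

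$$\operatorname{TV}(P_A,\mathbb E_vP_{A_v})\le\mathbb E_vP_{A_v}\Big(\sum_{t<T}\|W_v^\top x_t\|^2>\Lambda\Big)+\Big(\mathbb E\,e^{\Lambda\|U_v^\top U_{v'}\|}-1\Big)^{1/2}.$$

*Proof.* Let $\tilde P_v$ be the law of the process $x_{t+1}=Ax_t+\beta_t^v+\xi_t$, where

$$\beta^v_t=U_vW_v^\top x_t\cdot\mathbf 1\Big\{\sum_{s\le t}\|W_v^\top x_s\|^2\le\Lambda\Big\}.$$

Using the same innovations shows that $\operatorname{TV}(\mathbb E_v\tilde P_v,\mathbb E_vP_{A_v})$ is at most the first term.

The product of the likelihood ratios $d\tilde P_v/dP_A$ and $d\tilde P_{v'}/dP_A$ equals $\exp(\sum_t\langle\beta^v_t,\beta^{v'}_t\rangle)$ times the likelihood ratio for the predictable drift $\beta^v+\beta^{v'}$. The latter ratio has mean one under $P_A$. By Cauchy–Schwarz, the exponent is at most $\Lambda\|U_v^\top U_{v'}\|$ on every path. Hence

$$\chi^2(\mathbb E_v\tilde P_v\,\|\,P_A)\le\mathbb E\,e^{\Lambda\|U_v^\top U_{v'}\|}-1 .$$

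The bound $\operatorname{TV}\le\sqrt{\chi^2}$ finishes the proof. ∎

#### A.2.2 Proof of Theorem 4.1

All constants in this proof are universal. We may assume that $T/r$ is below a small constant. Put $B=I-A$ and $\Lambda=T^{1/2}r^{3/2}$. In each case we construct $A_v=A+U_vW_v^\top$ that satisfies the hypotheses of Lemma A.6 and

$$\mathbb E_vP_{A_v}\Big(\sum_{t<T}\|W_v^\top x_t\|^2>\Lambda\Big)\le C(T/r)^{1/4},\qquad \mathbb E\exp\big(c\,r^2\|U_v^\top U_{v'}\|\big)\le C.\tag{13}$$

By convexity, the second bound gives $\mathbb Ee^{\Lambda\|U_v^\top U_{v'}\|}-1\le C\Lambda/r^2=C(T/r)^{1/2}$. Lemmas A.6 and A.7 then prove the bound for every $u$. The statement on unboundedness follows from the reverse Fatou lemma along $u=1,2,\dots$.

**Case (a).** Let $g\sim\mathcal N(0,I)$, and put

$$v=R^2g/r^2,\qquad U_v=Bv,\qquad W_v=w=Bv/(v^\top Bv).$$

Then $I-A_v=B-Bvv^\top B/(v^\top Bv)$ is Wedderburn's rank reduction of $B$. By Cauchy–Schwarz, it is positive semidefinite with kernel spanned by $v$. Thus $0\preceq A_v\preceq I$ and $A_vv=v$.

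Write $w=v/\|v\|^2+w_\perp$ with $w_\perp\perp v$. Direct multiplication gives $(I-A_v)Rw_\perp=w_\perp$. On $v^\perp$, the eigenvalues of $A_v$ lie in $[0,1)$, so $\sum_{j\ge0}A_v^{2j}\preceq(I-A_v)^{-1}$ there. Under $P_{A_v}$, therefore,

$$\operatorname{Var}(w^\top x_t)\le\frac t{\|v\|^2}+w_\perp^\top Rw_\perp=\frac t{\|v\|^2}+\frac{v^\top Rv}{\|v\|^4}-\frac1{v^\top Bv}\le\frac{2r}{\|v\|^2}.$$

Since $\mathbb E\|v\|^2=1$, anti-concentration gives $\mathbb P(\|v\|^2\le s)\le C\sqrt s$. The path has mean zero, so Markov's inequality bounds the first quantity in (13) by

$$\mathbb E\min\Big\{1,\frac{2Tr}{\Lambda\|v\|^2}\Big\}\le C(Tr/\Lambda)^{1/2}=C(T/r)^{1/4}.$$

Finally, $r^2U_v^\top U_{v'}=g^\top R^2g'/r^2$, and

$$\mathbb E\exp\{\pm g^\top R^2g'/(2r^2)\}=\prod_i\{1-\sigma_i^4/(4r^4)\}^{-1/2}\le2/\sqrt3 .$$

This proves (13).

**Case (b).** Choose $i$ with $r=i^{1/4}\sigma_i$, and write $\sigma=\sigma_i$. There is an $i$-dimensional subspace on which $\|Bv\|\le\|v\|/\sigma$. Let $v$ be uniform on its unit sphere, and put $\Pi=I-vv^\top$.

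Let $p=\lceil\sigma\rceil$ and $w_0=p^{-1}\sum_{j=0}^{p-1}(A^\top)^jv$. Since $\|A^jv-v\|\le j/\sigma$, we have $w_0^\top v\ge1/2$. Also $\|w_0\|\le1$, and telescoping gives $\|B^\top w_0\|\le2/\sigma$. Thus $w=w_0/(w_0^\top v)$ satisfies

$$w^\top v=1,\qquad \|w\|\le2,\qquad \|B^\top w\|\le4/\sigma .$$

Define the two-column matrices $U_v=[\,Bv,\ v/\sigma\,]$ and $W_v=[\,v,\ \sigma\Pi B^\top w\,]$. Then

$$A_v=A\Pi+vv^\top+vw^\top B\Pi,$$

and direct multiplication gives

$$A_vv=v,\qquad w^\top A_v=w^\top,\qquad \Pi A_v=\Pi A\Pi .$$

So $A_v$ has spectral radius $1$ and norm at most $6$.

Under $P_{A_v}$, we have $\operatorname{Cov}(\Pi x_t)\preceq tI$, and $w^\top x_t$ is a random walk with variance at most $4t$. Since $v^\top x_t=w^\top x_t-w^\top\Pi x_t$, each coordinate of $W_v^\top x_t$ has variance at most $16t$. The first quantity in (13) is thus at most $16T^2/\Lambda=16(T/r)^{3/2}$.

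Given $v'$, each of the four entries of $\sigma^2U_v^\top U_{v'}$ is a linear functional of $v$ with norm at most one on the subspace. For a uniform point on the sphere in dimension $i$, such a functional multiplied by $\sqrt i$ is sub-Gaussian with a universal constant. Since $r^2=\sigma^2\sqrt i$, this proves (13). ∎

#### A.2.3 Proofs of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* Put $\rho=1-1/\kappa$ and $h=n^{-1/8}/2$. Then $\rho^T\ge e^{-2T/\kappa}\ge2h$. Define

$$\omega(u)=\frac12\int_u^\infty\min\{(h-s)_+,h\}\,ds,\qquad \Phi_1(\theta)=\rho\theta+\omega(\psi^\top\theta)\psi .$$

The derivative $\omega'$ is $\frac12$-Lipschitz and takes values in $[-1/4,0]$. So $\Phi_1$ is $\rho$-Lipschitz and defines a problem in $\mathcal G$. Its stable point is $u_1\psi$, where $u_1=\kappa\omega(u_1)$. Either $u_1>h/2$, or $u_1\ge\omega(h/2)=h^2/16$. In both cases $u_1\ge n^{-1/4}/64$.

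Run both problems with the same noise. Their logs agree unless $\psi^\top\hat\theta_t<h$ for some $t<T$. This requires $n^{-1/2}\sum_{t<T}|\psi^\top\xi_t|>h$, which has probability at most $2Tn^{-3/8}$. By honesty under both maps, $\mathcal I$ contains both $0$ and $u_1$ with probability at least $1-2\delta-2Tn^{-3/8}$. ∎

*Proof of Corollary 4.3.* Either $T\le2c\kappa d^{1/4}$ or $T\le2c\kappa\log n$. In the first case, apply Theorem 4.1(a) to $A=(1-1/\kappa)I$, for which $r=\kappa d^{1/4}$. In the second, apply Proposition 4.2 and use $2Tn^{-3/8}\le1/6$. Since $\delta\le1/4$, both probabilities are at least $1/3$ when $c$ is small. ∎

### A.3 Proof of Theorem 5.1

**Step 1: validity.** Condition on the history that determines $\vartheta$, but not on $g$. As before, we may assume that acceptance has probability above $\delta$. Acceptance implies $\mathcal L$. Since $\Phi$ is 1-Lipschitz, Lemma A.1 gives $\|\Phi(\vartheta)-\vartheta\|\le3n^{-3/8}$ by the argument in Appendix A.1.4.

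In the process (5), $y_{t_1+p}$ equals $Dg$ plus a vector independent of $g$, where $D=n^{1/10}A^p\Sigma^{-1/2}$. Projecting on the leading left singular vector of $D$ gives

$$\|D\|\;\mathbb P(\|y_{t_1+p}\|\le u)\le u\qquad(u>0).$$

By Lemma A.2 and the acceptance rule, $\|y_{t_1+p}\|=O_*(n^{1/20})$ with probability at least $\delta/2$. Hence $\|A^p\|=O_*(n^{-1/20})\le1/2$.

Contraction gives $\|A^t\|\le\bar\lambda$ for all $t$. Therefore

$$\|B^{-1}\|\le\sum_{t\ge0}\|A^t\|\le2\bar\lambda p\le2\eta m .$$

Now write

$$y_t-B^{-1}b=A^{t-t_1}(y_{t_1}-B^{-1}b)+\sum_{j=0}^{t-t_1-1}A^j\xi_{t-1-j}.$$

For $t\ge t_0=t_1+4p$, the first term has $L^2$ norm $O_*(n^{1/8-1/5})$. The second term contributes to $Y_{k,1}$ through a coefficient matrix of norm at most $\nu_1m^{-1}\sum_j\|A^j\|\le2\nu_1\eta$. Since $\sum_tf_1(t)=0$, condition (7) holds for small $\eta$. Lemma A.3 applies with $\theta^\circ=\theta_{\rm PS}$ and proves the coverage claim.

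**Step 2: efficiency.** For large $C_1$, both $t_1$ and $p$ are at least $\kappa\log n$, and $m\ge m_0$. The argument for (11), applied before and after the perturbation, gives

$$\mathbb E\|\vartheta-\theta_{\rm PS}\|+\mathbb E\|\hat\theta_{t_1+p}-\theta_{\rm PS}\|=O_*(n^{-1/2}),\qquad \mathbb E\max_{t_1\le t\le T}\|\hat\theta_t-\theta_{\rm PS}\|=O_*(n^{-2/5}).$$

By Markov's inequality, the procedure accepts except with probability $O_*(n^{-1/40})\le\epsilon/8$. Step 3 of the proof of Theorem 3.2, applied to the histories that determine $\vartheta$, now gives (3). ∎
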